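# Tight Policy Regret against a Multiplicative Weights Adversary in Online Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Online Markov Decision Processes (OMDPs) in which an adversary mixes $L$ loss vectors by Multiplicative Weights Update (MWU). The policy regret bounds of Dinh et al. (2021) for this setting contain the term $\sqrt{T\ln L/2}$, and we determine how far it can be reduced. For guarantees that hold at every round up to $T$, it can be divided by $2e$ and asymptotically by no more, even if the agent knows the game. For guarantees at round $T$ in an unknown game, the answer depends on the number $b$ of bits to which losses are observed. For MDPs of bounded size and mixing time and $L=T$, the minimax policy regret is $\tilde\Theta(\sqrt T/b)$ when $\log_2T\le b\le T^{1/4}$. A further polylogarithmic factor in $b$ makes it collapse from about $T^{1/4}$ to polylogarithmic. In particular, exact feedback removes the $\sqrt T$ term. Both lower bounds hold in games with a unique, pure Nash equilibrium.

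## 1 Introduction

When the losses of an MDP are chosen by another learner, the agent's behaviour changes the losses it will face later. Policy regret (Arora, Dekel, and Tewari 2012) accounts for this by evaluating each fixed policy against the losses that the policy itself would have provoked.

Dinh et al. (2021) showed that sublinear policy regret is possible against a no-external regret adversary. They bound the policy regret of MDP-Expert (MDP-E) by $O(\sqrt{T\ln L}+\tau^2\sqrt{T\ln|A|})$, where $\tau$ is the mixing time. Their second algorithm targets the last term in games whose Nash equilibrium (NE) has small support.

The first term, explicitly $\sqrt{T\ln L/2}$, appears in both results. It is the regret bound of an MWU adversary, and it enters because a fixed policy may profit while the adversary is still learning. Whether an adaptive agent must forgo that profit is unclear. MWU is deterministic and predictable, so a lower bound cannot rely on random losses or on a specially designed punishing opponent.

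We make three contributions, all against this MWU adversary.

- **Unknown stopping time.** The optimal bound valid at all rounds $t\le T$ is $(\frac1{2e}+o(1))\sqrt{T\ln L/2}$ for an agent that knows the game (Theorems 1 and 2).
- **Finite precision.** Suppose the agent knows the horizon but not the game, and observes losses to $b\le\min(L,T)^{1/4}$ bits. Its policy regret is $\Omega(\sqrt{T\ln L}\,\min\{1,\ln L/b\})$, already with one state and two actions (Theorem 3).
- **A matching algorithm.** *MDP-Look-Ahead* has policy regret $\tilde O(|S||A|(1+\tau+\sqrt T/b))$. This improves to $\tilde O(|S||A|(1+\tau))$ once $b\ge T^{1/4}\ln^4(LT)$, which includes the exact feedback of the original model (Theorem 4).

## 2 Related Work

**Table 1.** Policy regret against MWU, with $B=\sqrt{T\ln L/8}$. The last two rows take $L=T$ and bounded $|S|,|A|,\tau$.

| Setting | Dinh et al. (2021) | This work |
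|---|---|---|
| All rounds $t\le T$, known game | $2B$ plus the agent's learning cost | $(1/e+o(1))B$, tight |
| Round $T$, unknown game, $\log_2T\le b\le T^{1/4}$ | not considered | $\tilde\Theta(\sqrt T/b)$ |
| Round $T$, unknown game, exact feedback | $\tilde O(\sqrt T)$ | $\tilde O(1)$ |

The closest work concerns exploiting a learner in a known game. Assos, Dagan, and Daskalakis (2024) show that the total payoff against continuous-time MWU is a log-sum-exp function of cumulative play, so that a constant strategy is optimal for a known horizon. Lemma 1 is a discrete form of their identity. Guo and Mu (2023) solve $2\times2$ games, and Su and Vlatakis-Gkaragkounis (2026) study the surplus of a clairvoyant optimizer against regularized learners. We ask how much of a constant strategy's surplus survives when the stopping time or the game is unknown.

Fast rates are known for other benchmarks. Dinh et al. (2023) obtain constant external regret against slowly moving learners. Maiti, Jamieson, and Ratliff (2023) and Zhang (2026) obtain polylogarithmic regret relative to the value of the game. These results do not control policy regret, because a fixed policy can beat the value by as much as $B$ in total. The policy regret bounds of Arora et al. (2018) and Arora (2026) use counterfactuals of limited memory, whereas ours reach back to the first round.

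We borrow several ideas. Section 4 uses the structure of one-way trading (El-Yaniv et al. 2001) and the distribution behind the constant $1/e$ in robust pricing (Bergemann and Schlag 2008). Pairing moment matching with Chebyshev approximation is familiar from statistics (Wu and Yang 2019). Demanet and Townsend (2019) analyse how precision limits analytic extrapolation. Lemma 4 adapts the random-walk approximation of monomials presented by Sachdeva and Vishnoi (2014).

## 3 Problem Formulations & Preliminaries

The MDP has finite state and action sets $S,A$ and known transitions. Put $n=|S||A|$. We keep the mixing assumption of Dinh et al. (2021) and the MWU adversary that underlies their bounds.

**Assumption 1 (Mixing).** The transition matrix of every stationary policy contracts the $\ell_1$ distance between state distributions by a factor $e^{-1/\tau}$.

Let $d_\pi$ be the stationary state-action distribution of a policy $\pi$. These distributions form a polytope $K$, and *playing $d\in K$* means using a policy with $d_\pi=d$.

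A *game* is a list $\ell^1,\dots,\ell^L\in[0,1]^n$. Its value is $v=\min_{d\in K}\max_j\langle\ell^j,d\rangle$, attained at some $d^*$. If the agent plays $d_1,d_2,\dots$, we write $D_t=d_1+\dots+d_t$.

**Assumption 2 (MWU adversary).** The loss in round $t$ is $\ell_t=\sum_jy_t(j)\ell^j$, where
$$y_t(j)\propto e^{\mu\langle\ell^j,D_{t-1}\rangle},\qquad \mu=\sqrt{8\ln L/T}.$$

After round $t$ the agent receives a *report* $\hat\ell_t$ with $\|\hat\ell_t-\ell_t\|_\infty\le2^{-b}$. The error may be any function of the game and the past policies. The original model is the case $b=\infty$. The agent knows $T,L,b$ and chooses its policies from past reports and private randomness.

The policy regret $R_t$ is the agent's expected loss along its trajectory in rounds $1,\dots,t$, minus the least such loss of a fixed stationary policy. The adversary is rerun against that policy.

Define
$$\Phi(D)=\frac1\mu\ln\Big(\frac1L\sum_je^{\mu\langle\ell^j,D\rangle}\Big),\qquad \Phi^*(r)=\min_{d\in K}\Phi(rd),\qquad B=\frac{\ln L}\mu,\qquad\Lambda=\ln(LT).$$
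Throughout, $L\ge2$, $T$ exceeds an absolute constant, and $\Lambda\le T^{1/20}$. A tilde hides powers of $\Lambda$.

We have $\ell_t=\nabla\Phi(D_{t-1})$ and
$$\max_j\langle\ell^j,D\rangle-B\le\Phi(D)\le\max_j\langle\ell^j,D\rangle.\tag{1}$$
Convexity of $\Phi$ gives
$$\langle\ell_t,d_t\rangle\le\Phi(D_t)-\Phi(D_{t-1})\le\langle\ell_{t+1},d_t\rangle.\tag{2}$$
A *block* is an interval of rounds with a constant policy. If a block plays $d$ for $k$ rounds starting from $D$, summing (2) gives
$$0\le\Phi(D+kd)-\Phi(D)-\sum_{t\in\text{block}}\langle\ell_t,d\rangle\le1.\tag{3}$$

**Lemma 1.**

(a) If a deterministic agent uses at most $N$ blocks, then
$$R_t\le\Phi(D_t)-\Phi^*(t)+(N+1)(\tau+1)+1.$$

(b) Suppose $|S|=1$ and there are $\theta_j\in[0,1]$ with $|\ell^j(a)-\theta_j|\le\gamma$ for all $j,a$. Then every agent has
$$R_t\ge\mathbb E\,\Phi(D_t)-\Phi^*(t)-1-2\gamma\mu t.$$

(See Appendix A.1 for the proof.)

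## 4 Policy Regret with an Unknown Stopping Time

The adversary's initial ignorance is worth at most $B$ to a fixed policy. Some policies use it up quickly for a small gain, while others use it slowly for a larger gain. An agent that may be stopped at any time has to compromise between them.

**Theorem 1.** For every $\varepsilon>0$ and all sufficiently large $L$ and $T$, there is a one-state game with $O(1/\varepsilon)$ actions and a unique, pure NE in which every agent, even one that knows the game, has
$$\max_{t\le T}R_t\ge(1/e-\varepsilon)B.$$

(See Appendix A.2 for the proof.)

For a matching algorithm, let $\psi(r)=rv-\Phi^*(r)$, which measures the surplus of the best fixed policy for horizon $r$. Put $\bar\psi=\max(\psi,B/e)$ and $\Delta=\sqrt{B(\tau+1)}$.

> **Algorithm 1: Gradual Exploitation**
>
> Set $t_0=0$. For $i=1,2,\dots$, until round $T$:
> 1. Let $t_i$ be the first integer $t\le T$ with $\psi(t)\ge\psi(t_{i-1})+\Delta$, or $T$ if there is none.
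> 2. Choose $u_i\in K$ attaining $\Phi^*(t_i)$.
> 3. Put $p_i=1-\bar\psi(t_{i-1})/\bar\psi(t_i)$ and $\alpha_i=p_it_i/(t_i-t_{i-1})$.
> 4. Play $(1-\alpha_i)d^*+\alpha_iu_i$ in rounds $t_{i-1}+1,\dots,t_i$.

**Theorem 2.** In every known game, Algorithm 1 satisfies
$$\max_{t\le T}R_t\le B/e+2\sqrt{B(\tau+1)}+2\tau+4.$$

(See Appendix A.3 for the proof.)

The constant $1/e$ is therefore exact when $L\to\infty$ and $\tau=o(B)$. No assumption on the size of the NE support can improve it.

## 5 Lower Bound under Finite Precision

From now on only round $T$ counts, and the game is unknown. We build two games that require opposite actions but produce almost identical losses for a long time. The construction hides one dominant loss vector by matching moments.

**Lemma 2.** Let $L$ be sufficiently large, and let $M$ be an integer with $\ln L\le M\le2L^{1/4}$. There are real lists $x_1,\dots,x_N$ and $x'_1,\dots,x'_N$, with $N\le L/2$, such that:

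- $\sum_jx_j^k=\sum_j(x'_j)^k$ for $0\le k\le M$;
- all entries lie in $[-1,1]$ except $x_1=1+\eta$, where $\dfrac{\ln^2L}{32M^2}\le\eta\le\dfrac{\ln^2L}{16M^2}$.

(See Appendix B.1 for the proof.)

Given $1\le b\le\min(L,T)^{1/4}$, take
$$M=\lceil\max(b,\ln L)\rceil,\qquad\gamma=B/T,\qquad\lambda=4\gamma/\eta.$$
For $\omega\in\{\pm1\}$, the game $\mathcal G_\omega$ has one state, actions $a\in\{\pm1\}$, and losses
$$\ell^j(a)=\tfrac12+\lambda x_j+\gamma\omega a,\qquad \ell^{N+j}(a)=\tfrac12+\lambda x'_j-\gamma\omega a\qquad(j\le N).$$
The remaining loss vectors are constantly $\frac12$.

Since $M\le2T^{1/4}$, we have $\gamma\le\lambda=O((\ln L)^{-3/2})$, so the losses lie in $[0,1]$ for large $L$. Moreover,
$$\ell^1(a)-\ell^j(a)\ge\lambda\eta-2\gamma=2\gamma\qquad(j\ne1).\tag{4}$$
Hence the unique NE is the pure pair $(-\omega,\ell^1)$.

**Lemma 3.** Let $t_0=\lfloor M/(50\mu\lambda)\rfloor$. After any common sequence of at most $t_0$ policies, the next losses in $\mathcal G_+$ and $\mathcal G_-$ differ by at most $2^{-M}$ in each coordinate.

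(See Appendix B.2 for the proof.)

**Theorem 3.** There is an absolute constant $c_0>0$ such that the following holds for sufficiently large $L,T$ and $1\le b\le\min(L,T)^{1/4}$. For every agent, one of the two games, with admissible reports, gives
$$R_T\ge c_0B\min\{1,\ln L/b\}.$$

*Proof.* Since $\mu\gamma T=\ln L$, we have $t_0\le TM\eta/(200\ln L)\le T$. In both games, report the losses of $\mathcal G_+$ for the first $t_0$ rounds and the true losses afterwards. Lemma 3 makes these reports admissible. Let $u_t\in[-1,1]$ be the mean action under the agent's policy in round $t$. The law of $u_1,\dots,u_{t_0}$ does not depend on $\omega$.

By (4), after $T$ rounds every other loss vector has at most $L^{-2}$ times the weight of $\ell^1$. Thus
$$\Phi^*(T)\le T\ell^1(-\omega)-B+\frac1{\mu L}.$$
By (1), $\Phi(D_T)\ge\langle\ell^1,D_T\rangle-B$. Therefore
$$\Phi(D_T)-\Phi^*(T)\ge\gamma\sum_{t=1}^T(1+\omega u_t)-\frac1{\mu L}.$$
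Every summand is nonnegative. For uniformly random $\omega$, each of the first $t_0$ summands has mean $1$. By Lemma 1(b), the average regret over the two games is at least
$$\gamma t_0-\frac1{\mu L}-1-2\ln L\ \ge\ \frac{\ln^2L}{6400\,\mu M}-\frac1{\mu L}-2-2\ln L.$$
The subtracted terms are negligible, because $M/L\to0$ and $\mu M\to0$ uniformly in the stated range. ∎

For example, if $b=O(\log T)$, then polylogarithmically many loss vectors already force policy regret $\tilde\Omega(\sqrt T)$.

## 6 MDP-Look-Ahead Algorithm

While the agent holds its policy fixed, the losses trace an analytic curve. Precise reports let the agent extrapolate this curve and reject a poor policy long before the adversary has learned to punish it. Each rejection supplies a cutting plane in $K$.

Let $\delta=1/(LT)$ and $b^*=\Lambda^4T^{1/4}$. Assume $b\ge\Lambda^5$, and replace $b$ by $\min(b,b^*)$. Put
$$\rho=\begin{cases}\Lambda^5+2\Lambda^5/(\mu b)&\text{if }b<b^*,\\ \Lambda^5&\text{if }b=b^*.\end{cases}$$
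We have not optimised the powers of $\Lambda$. The extrapolation uses the following polynomial.

**Lemma 4.** Let $m\ge\Lambda^3/2$ be an integer, let $0<\nu\le1$, and put $H=\lceil m^2/(\nu\Lambda^2)\rceil$ and $\bar x=\delta^{-2/H}$. There is a polynomial $p(x)=\sum_{i=0}^mp_ix^i$ with $\sum_i|p_i|\le(9/\nu)^m$ such that
$$|p(x)-x^{m+H}|\le\delta^3\ \text{ on }[1-\nu,\bar x],\qquad 0\le p(x)\le x^{m+H}\ \text{ on }[1,\infty).$$

(See Appendix C.1 for the proof.)

**The test.** Consider a block that starts after $t$ rounds, at $D=D_t$, and plays $d$. The agent holds a target loss level $c\in[0,1]$ and a slack variable $\sigma$. After $k+1$ rounds of the block, it has reports of
$$g(z)=\nabla\Phi(D+zd)\qquad\text{at }z=0,\dots,k.$$
If $k\ge\Lambda^5$, it runs *test $k$*, as follows.

1. Put $m=\lfloor\min(k,b)/\Lambda^2\rfloor$ and $\nu=\min(1,\mu k/m)$. Take $H$ and $p$ from Lemma 4.
2. For real $z\in[0,k]$, obtain $\hat g(z)$ by Lagrange interpolation of the reports at $q=\lfloor\min(k,b)/3\rfloor$ consecutive integers in $[0,k]$. Use the leftmost such set whose convex hull contains $z$. Put
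$$\hat F(z)=\exp\Big(-\mu\sigma+\mu\int_0^z(\langle\hat g(z'),d\rangle-c)\,dz'\Big).$$
3. Put $\bar s=\min\{k/m,(T-t-k)/H\}$. For $s\in[0,\bar s]$ and $z_i=k-(m-i)s$, define
$$\hat W_s=\sum_ip_i\hat F(z_i),\qquad\hat G_s=\sum_ip_i\hat F(z_i)\hat g(z_i).$$
4. If $\hat W_s>1+\delta$ for some $s$, raise an *alarm* and return one such $\hat G_s$.

To state what the test guarantees, let $\mathbb E_j$ denote the uniform average over $j\le L$. For $0\le r\le T$, define the norm
$$[w]_r=\big(\mathbb E_j|w_j|^{T/r}\big)^{r/T},$$
with $[w]_0=\max_j|w_j|$. The analysis uses the quantities
$$\beta=\Phi(D)+\sigma,\qquad w_j=e^{\mu(\langle\ell^j,D\rangle-\beta)},\qquad x_j=e^{\mu(\langle\ell^j,d\rangle-c)}.$$
Products and powers of vectors are taken coordinatewise.

**Lemma 5.** Suppose $[w]_t\le1$ and the block ends no later than its first alarm.

(a) If an alarm returns $\hat G_s$, then $\langle\hat G_s,u-d\rangle<0$ for every $u\in K$ with $\Phi(Tu)\le Tc$.

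(b) If the block has length $k_1$, then $[wx^{k_1}]_{t+k_1}\le e^{\mu(\rho+2)}$.

(See Appendix C.2 for the proof.)

Part (b) limits the excess cost of a block to about $\rho$, however long the block lasts. It remains to search over policies and levels.

Put $N=\lceil3n\ln T\rceil$ and $Z=N(\rho+\tau+6)$. Volumes are taken in the affine hull of $K$. We assume $K$ is not a single point, since otherwise one block suffices.

> **Algorithm 2: MDP-Look-Ahead**
>
> Set $\sigma=0$ and $\underline c=0$. Run phases until round $T$. A phase that starts after $t$ rounds is cut off after $t+1$ further rounds, and proceeds as follows.
> 1. Set $c=\min\{1,\underline c+Z/(t+1)\}$ and $K'=K$.
> 2. Play the centroid $d$ of $K'$ as one block, until an alarm or until time runs out.
> 3. Add $\rho+3+\sum_{r\in\text{block}}(c-\langle\hat\ell_r,d\rangle)$ to $\sigma$.
> 4. If there was an alarm, replace $K'$ by $\{u\in K':\langle\hat G_s,u-d\rangle<0\}$.
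> 5. If $\operatorname{vol}K'<T^{-n}\operatorname{vol}K$, call the phase *refuted*, set $\underline c=c$, and end it. Otherwise return to step 2 if time remains.

**Theorem 4.** For $b\ge\Lambda^5$, in every game and for all admissible reports, Algorithm 2 has $R_T=O(n\Lambda^2(\tau+\rho))$. Thus
$$R_T=\tilde O\big(n(1+\tau+\sqrt T/b)\big),\qquad\text{and}\qquad R_T=\tilde O\big(n(1+\tau)\big)\ \text{ if }b\ge b^*.$$

*Proof.* We first check that $[w]_t\le1$ at the start of every block. Initially $w$ is the all-ones vector. By (3), step 3 and $T2^{-b}\le1$, a block of length $k_1$ increases $\beta$ by an amount in
$$[k_1c+\rho+2,\ k_1c+\rho+5].$$
Lemma 5(b) therefore preserves the invariant. At round $T$ the invariant reads $\Phi(D_T)\le\beta$.

Grünbaum (1960) proved that a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. So each phase has at most $N$ blocks. Let $c_r$ and $\underline c_r$ be the values in force in round $r$, and put $c^*=\Phi^*(T)/T$. Lemma 1(a) gives
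$$R_T\le\sum_{r=1}^T(c_r-c^*)+Z\cdot\#\{\text{phases}\}+\tau+2.\tag{5}$$

Let $u^*$ attain $\Phi^*(T)$. The function $u\mapsto\Phi(Tu)/T$ is convex with values in $[0,1]$. It is therefore at most $c^*+1/T$ on the set $(1-1/T)u^*+K/T$, whose volume is at least $T^{-n}\operatorname{vol}K$. By Lemma 5(a), no level $c\ge c^*+1/T$ is refuted. Hence $\underline c\le c^*+1/T$ throughout.

At level $c=1$ no alarm occurs, since Lemma 5(a) would apply to $u=d$. A refuted phase that starts after $t$ rounds thus raises $\underline c$ by exactly $Z/(t+1)$. This increase is absent from at least $t+1$ rounds, so
$$\sum_r(\underline c_r-c^*)\le1-Z\cdot\#\{\text{refuted phases}\}.$$
This cancels the cost of the refuted phases in (5).

Every other phase either doubles $t+1$ or is the last, so there are $O(\ln T)$ of them. Finally, $c_r-\underline c_r\le2Z/r$. Substituting in (5) gives $R_T=O(Z\ln T)$. ∎

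**Corollary 5.** Fix bounds on $|S|$, $|A|$ and $\tau$ that allow at least two actions, and let $T\le L\le T^{O(1)}$. The minimax policy regret at round $T$ is $\tilde\Theta(\sqrt T/b)$ for $\log_2T\le b\le T^{1/4}$. It is $\tilde O(1)$ for $b\ge\Lambda^4T^{1/4}$.

*Proof.* Theorems 3 and 4 give everything except the upper bound for $\log_2T\le b<\Lambda^5$. In that range, run MDP-E on the reports clipped to $[0,1]$. Its external regret on any fixed loss sequence is $O((1+\tau)^2\sqrt{T\ln|A|})$ (Even-Dar, Kakade, and Mansour 2009), and here the reports do not depend on the trajectory. Comparing with $d^*$ and using $T2^{-b}\le1$, its loss is at most $Tv+O(\sqrt T)$. By (1), (3) and mixing, every fixed policy loses at least $Tv-B-\tau-2$. ∎

## 7 Conclusion

We have identified two separate reasons for policy regret of order $\sqrt T$ against MWU. An unknown stopping time costs $(1/e+o(1))\ln L/\mu$, even in a known game. Limited precision costs $\tilde\Theta(\sqrt T/b)$, until a threshold near $T^{1/4}$ bits. When neither obstacle is present, the regret grows only polylogarithmically in $T$.

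The upper bounds rely on the adversary being MWU with a known constant step size. Algorithm 2 uses real arithmetic, and we make no claim about its running time. We leave open whether its factor $|S||A|$ is necessary, and what the exact rate is when $L^{1/4}<b<b^*$.

## Appendix A: Preliminaries and Unknown Stopping Time

### A.1 Proof of Lemma 1

(a) The policies and losses are deterministic sequences. After $i$ steps of a block, the state-action law is within total variation $e^{-i/\tau}$ of the stationary law. So the expected loss of the block differs from $\sum\langle\ell_r,d_r\rangle$ by at most $\sum_{i\ge0}e^{-i/\tau}\le\tau+1$.

By (2), the agent loses at most $\Phi(D_t)+N(\tau+1)$. By (3), every fixed policy loses at least $\Phi^*(t)-1-(\tau+1)$.

(b) With one state there is no mixing error. By (2), the best fixed policy loses at most $\Phi^*(t)$, and the agent's expected loss is at least the expectation of
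$$\Phi(D_t)-\sum_{r\le t}\langle\ell_{r+1}-\ell_r,d_r\rangle.$$
The contribution of the $\theta_j$ to this sum telescopes to at most $1$. The rest is at most $\gamma\sum_r\|y_{r+1}-y_r\|_1\le2\gamma\mu t$, because $y_{r+1}(j)/y_r(j)\in[e^{-\mu},e^\mu]$. ∎

### A.2 Proof of Theorem 1

Take $k=\max(3,\lceil4/\varepsilon\rceil)$. For $i=1,\dots,k$, put
$$a_i=i/k,\qquad t_i=k^{2(i-1)}\lfloor Tk^{-2(k-1)}\rfloor.$$
On action $i$, the first loss vector equals $\frac12+B(1-a_i)/t_i$. The other $L-1$ vectors equal $\frac12-Ba_i/t_i$. These numbers lie in $[0,1]$ for large $T$. The first vector is strictly dominant and action $k$ is its unique best response, so the NE is unique and pure.

For cumulative play $D$ over $t$ rounds, put $P=\sum_iD(i)/t_i$ and $Q=\sum_ia_iD(i)/t_i$. Then
$$\Phi(D)=\frac t2-BQ+\frac1\mu\ln\Big(1-\frac1L+L^{P-1}\Big).$$
The argument of the logarithm lies between $\max(1,L^{P-1})$ and twice that number. With $V=Q-(P-1)_+$, this gives
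$$0\le\Phi(D)-(t/2-BV)\le(\ln2)/\mu.\tag{6}$$
Playing action $i$ for $t_i$ rounds achieves $V=a_i$.

Let $P_i,Q_i,V_i$ be the agent's values at time $t_i$, with $P_0=Q_0=V_0=0$. Up to time $t_i$, actions above $i$ contribute at most $k^{-2}$ to $P$. Hence
$$Q_i-Q_{i-1}\le a_i(P_i-P_{i-1})+k^{-2}.$$
Put $z_i=\min(P_i,1)-\min(P_{i-1},1)$, so that $z_i\ge0$ and $\sum_iz_i\le1$. Since $a_i\le1$, we get $V_i-V_{i-1}\le a_iz_i+k^{-2}$. Thus
$$V_i\le\sum_{h\le i}a_hz_h+1/k.$$

Independently of the agent, draw $\xi\in[1/e,1]$ with $\Pr(\xi\ge x)=1/(ex)$ on that interval, and let $I=\lfloor k\xi\rfloor$. Then $\mathbb E\xi=2/e$ and $\Pr(I\ge h)\le1/(ea_h)$. Consequently,
$$\mathbb Ea_I\ge2/e-1/k,\qquad\mathbb EV_I\le1/e+1/k.$$
Apply (6) and Lemma 1(b) with $\gamma=B/t_1$:
$$\mathbb E_IR_{t_I}\ge\Big(\frac1e-\frac2k\Big)B-\frac{\ln2}\mu-1-2k^{2k-2}\ln L.$$
For fixed $k$, the last three terms are $o(B)$ as $L,T\to\infty$. ∎

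### A.3 Proof of Theorem 2

Since $\Phi$ and $K$ are convex, $\Phi^*$ is convex on $[0,\infty)$. So $\psi$ is concave, and by (1) it takes values in $[0,B]$. It is therefore nondecreasing. Also $\psi(0)=0$, and its unit increments are at most $\psi(1)\le1$.

It follows that there are at most $B/\Delta+1$ blocks, and that $\psi$ increases by at most $\Delta+1$ in each. Moreover, $\bar\psi(r)/r$ is nonincreasing, which gives $p_i\le1-t_{i-1}/t_i$. Thus $\alpha_i\in[0,1]$. We also have
$$\sum_ip_i\le\ln\frac{\bar\psi(T)}{\bar\psi(0)}\le1,\qquad p_i\psi(t_i)=\bar\psi(t_i)-\bar\psi(t_{i-1}).\tag{7}$$
The identity holds because $p_i>0$ implies $\bar\psi(t_i)=\psi(t_i)$.

For a distribution $y$ on the loss vectors, write $\ell_y=\sum_jy_j\ell^j$ and $\kappa(y)=\mathrm{KL}(y\|\mathrm{uniform})/\mu$. The Gibbs variational formula states that $\Phi(D)=\max_y\{\langle\ell_y,D\rangle-\kappa(y)\}$. Hence, for all $y$,
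$$\langle\ell_y,d^*\rangle\le v,\qquad t_i(\langle\ell_y,u_i\rangle-v)\le\kappa(y)-\psi(t_i).$$

Let $t_{k-1}<t\le t_k$. Put $p'_i=p_i$ for $i<k$, and let $p'_k$ be $p_k$ times the elapsed fraction of block $k$. By (7),
$$\langle\ell_y,D_t\rangle-\kappa(y)\le tv-\sum_{i\le k}p'_i\psi(t_i)+\kappa(y)\Big(\sum_{i\le k}p'_i-1\Big)\le tv-\bar\psi(t_{k-1})+\frac Be.$$
Maximising over $y$ gives $\Phi(D_t)-\Phi^*(t)\le B/e+\Delta+1$. Lemma 1(a) completes the proof. ∎

## Appendix B: Lower Bound under Finite Precision

We write $\mathsf C_k$ for the Chebyshev polynomial defined by $\mathsf C_k(\frac{z+z^{-1}}2)=\frac{z^k+z^{-k}}2$.

### B.1 Proof of Lemma 2

Put $\varrho=L^{1/(4M)}$ and $x_1=\cosh(\ln\varrho)$. Since $\ln\varrho\le1/4$, the stated bounds on $\eta$ hold. Let $r=\lceil3ML^{1/4}\rceil$, and let $Q$ be the degree-$M$ Taylor polynomial at $0$ of
$$f(z)=\big((1-\varrho z)(1-z/\varrho)\big)^{-1/r}.$$
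The coefficients of $f$ are nonnegative and dominated by those of $(1-\varrho z)^{-2/r}$. For $k\ge1$, the $k$th coefficient is thus at most $2\varrho^k/r$. Hence $|Q-1|\le2/3$ on the closed unit disc.

We now use a classical construction of polynomials with all roots on the unit circle. Set
$$P(z)=Q(z)+z^{2M+2}Q(1/z).$$
The ratio $z^{2M+2}Q(1/z)/Q(z)$ is analytic on the closed disc, has modulus $1$ on the circle, and vanishes at $0$. Its modulus is therefore below $1$ inside the disc, so $P$ has no roots there. Since $P$ is palindromic, it has no roots outside the closed disc either.

Also $P(\pm1)=2Q(\pm1)\ne0$. The roots thus form conjugate pairs $e^{\pm\mathrm i\phi_1},\dots,e^{\pm\mathrm i\phi_{M+1}}$.

We have $P(0)=1$ and $P\equiv f\pmod{z^{M+1}}$. Comparing the coefficients of $\ln P$ and $\ln f$ gives
$$r\sum_{i=1}^{M+1}\mathsf C_k(\cos\phi_i)+\mathsf C_k(x_1)=0\qquad(1\le k\le M).$$

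Let the first list consist of $x_1$ and $r$ copies of each $\cos\phi_i$. Its length is $N=r(M+1)+1=O(L^{3/4})$, which is at most $L/2$ for large $L$. Let the second list be $x'_j=\cos\frac{(2j-1)\pi}{2N}$. On both lists, $\mathsf C_k$ sums to zero for $1\le k\le M$. The lists have equal length, so their power sums agree up to degree $M$. ∎

### B.2 Proof of Lemma 3

Suppose $t\le t_0$ rounds have been played, with mean actions $u_1,\dots,u_t$. Put $s=\mu\lambda t\le M/50$ and $\zeta=\mu\gamma\sum_ru_r$, so that $|\zeta|\le s$.

After removing a common factor, the three groups of loss vectors have weights $e^{sx_j+\omega\zeta}$, $e^{sx'_j-\omega\zeta}$ and $1$. Their total is at least $Le^{-2s}$. Changing $\omega$ amounts to exchanging the two lists.

All entries have modulus at most $2$. For $i\in\{0,1\}$, Taylor expansion and Lemma 2 give
$$\Big|\sum_jx_j^ie^{sx_j}-\sum_j(x'_j)^ie^{sx'_j}\Big|\le2L\sum_{k\ge M}\frac{(2s)^k}{k!}\le4L\,9^{-M},$$
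where we used $2es/M<1/9$.

Each coordinate of the next loss is a weighted average with value in $[0,1]$. Exchanging the lists changes its numerator and its denominator by at most $8Le^s9^{-M}$ each. The coordinate therefore changes by at most $16e^{3s}9^{-M}\le16\cdot8^{-M}\le2^{-M}$. ∎

## Appendix C: MDP-Look-Ahead Algorithm

### C.1 Proof of Lemma 4

Let $Y$ be a sum of $m+H$ independent steps. Each step is $+1$ or $-1$ with probability $\nu/4$ each, and is $0$ otherwise. With $\xi=1+2(x-1)/\nu$, the generating function of $Y$ gives $x^{m+H}=\mathbb E\,\mathsf C_{|Y|}(\xi)$. Define
$$p(x)=\mathbb E\big[\mathsf C_{|Y|}(\xi)\mathbf 1_{|Y|\le m}\big].$$
The recurrence $\mathsf C_{i+1}=2\xi\mathsf C_i-\mathsf C_{i-1}$ gives the coefficient bound. For $x\ge1$, all Chebyshev values are positive, so $0\le p(x)\le x^{m+H}$.

Since $H\ge m$, the variance of $Y$ is at most $\nu H\le m^2/\Lambda^2+1$. Bernstein's inequality gives
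$$\Pr(|Y|>m)\le2e^{-\Lambda^2/3}.$$
For $x\in[1-\nu,1]$ we have $|\xi|\le1$, so this probability bounds the approximation error.

Now let $1\le x\le\bar x$. We have $\ln\bar x=2\Lambda/H\le8\nu/\Lambda^3$, so $\xi=\cosh\theta\le2$ for some real $\theta$. Then
$$\mathbb Ee^{2\theta Y}=\big(1+2(\xi+1)(x-1)\big)^{m+H}\le x^{6(m+H)}\le e^{24\Lambda}.$$
By symmetry, the error equals $\mathbb E[e^{\theta Y}\mathbf 1_{|Y|>m}]$. By Cauchy–Schwarz, it is at most $\sqrt2\,e^{12\Lambda-\Lambda^2/6}$. Both error bounds are below $\delta^3=e^{-3\Lambda}$ for large $T$. ∎

### C.2 Proof of Lemma 5

The norm $[\cdot]_r$ is nonincreasing in $r$. For nonnegative vectors $f,f'$, with $r+r'\le T$ and $0<\alpha\le1$, it satisfies
$$[ff']_{r+r'}\le[f]_r[f']_{r'},\qquad[f^\alpha]_{\alpha r}=[f]_r^\alpha,\qquad[f]_r\le L^{1-r/T}\,\mathbb E_jf_j.\tag{8}$$
The first of these is Hölder's inequality.

We show by induction on $k$ that, if $k<\Lambda^5$ or test $k$ is run without an alarm, then
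$$[wx^k]_{t+k}\le e^{\mu\rho}.\tag{9}$$
This implies (b): apply it with $k=\max(k_1-2,0)$ and use $x_j\le e^\mu$. The same bound on $x_j$ proves (9) for $k<\Lambda^5$. So suppose that test $k$ is run and that (9) holds for $k-1$.

**Step 1: the estimates are accurate.** Put $F(z)=\mathbb E_jw_jx_j^z$. We have $F(0)\le1$ and $F(k)\le e^{\mu(\rho+1)}\le e^3$. By convexity, $F\le21$ on $[0,k]$. Directly from the definitions,
$$F(z)g(z)=\mathbb E_jw_jx_j^z\ell^j,\qquad\ln F(z)=-\mu\sigma+\mu\int_0^z(\langle g(z'),d\rangle-c)\,dz'.$$

Each coordinate of $g$ has the form $\sum_jy_ja_je^{\mu z\theta_j}/\sum_jy_je^{\mu z\theta_j}$, with $y_j>0$ and $a_j,\theta_j\in[0,1]$. On the strip $|\operatorname{Im}z|\le1/\mu$, the denominator has real part at least $\cos(1)\sum_jy_j|e^{\mu z\theta_j}|$. So the coordinate is analytic there and bounded by $2$.

By Cauchy's estimate, its interpolation error on $q$ consecutive integers is at most $2(\mu q)^q$. Here $\mu q\le\mu b^*\le1/4$ by the standing assumptions. On the hull of the nodes, the $i$th Lagrange basis polynomial is bounded by $\binom{q-1}i$. Report errors therefore contribute at most $2^{q-b}\le4^{-q}$, and
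$$\|\hat g-g\|_\infty\le3\cdot4^{-q}\quad\text{on }[0,k].$$
It follows that $\hat F$ and $\hat F\hat g$ approximate $F$ and $Fg$ to within $O(T4^{-q})$.

Since $\nu\ge\mu\ge9/T$, we have $\sum_i|p_i|\le T^m\le e^{\min(k,b)/\Lambda}$. Define
$$\tilde w_j=w_jx_j^{k-ms}p(x_j^s).$$
As $q=\lfloor\min(k,b)/3\rfloor$ and $\min(k,b)\ge\Lambda^5$, we obtain for every $s\in[0,\bar s]$
$$|\hat W_s-\mathbb E_j\tilde w_j|\le\delta^3,\qquad\|\hat G_s-\mathbb E_j\tilde w_j\ell^j\|_\infty\le\delta^3.$$

Put $h=k+Hs$, so that $h\le T-t$. Let $\bar w_j$ be the point of $[0,w_jx_j^h]$ nearest to $\tilde w_j$. Since $x_j^s\ge e^{-\mu k/m}\ge1-\nu$, Lemma 4 gives $\mathbb E_j|\bar w_j-\tilde w_j|\le21\delta^3$. Hence
$$|\hat W_s-\mathbb E_j\bar w_j|\le22\delta^3,\qquad\|\hat G_s-\mathbb E_j\bar w_j\ell^j\|_\infty\le22\delta^3.\tag{10}$$

**Step 2: an alarm gives a valid cut.** Suppose $\Phi(Tu)\le Tc$, and put $f_j=e^{\mu h(\langle\ell^j,u\rangle-c)}$. Then $[f]_h\le1$, so (8) gives $\mathbb E_jw_jf_j\le[wf]_{t+h}\le1$. Using $e^z\ge1+z$ and then (10),
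$$1\ge\mathbb E_j\bar w_je^{\mu h\langle\ell^j,u-d\rangle}\ge\hat W_s+\mu h\langle\hat G_s,u-d\rangle-22(1+2T)\delta^3.$$
The last term has magnitude at most $\delta$. If $\hat W_s>1+\delta$, then $\langle\hat G_s,u-d\rangle<0$. This proves (a).

**Step 3: without an alarm, (9) holds.** By (10), $\mathbb E_j\bar w_j\le1+2\delta$ for every $s\in[0,\bar s]$. Let $J=\{j:x_j^{\bar s}\le\bar x\}$.

For $j\notin J$, choose $s<\bar s$ with $x_j^s=\bar x$. For this $s$, Lemma 4 gives
$$2L\ge\bar w_j=\tilde w_j\ge\tfrac12w_jx_j^k\bar x^H=\tfrac12w_jx_j^k\delta^{-2}.$$
Thus $w_jx_j^k\le4L\delta^2\le\delta$.

For the indices in $J$, take $s=\bar s$ and $h=k+H\bar s$. Lemma 4 gives
$$\mathbb E_jw_jx_j^h\mathbf 1_J\le\mathbb E_j\bar w_j+21\delta^3\le1+3\delta.$$
Write $wx^k=w^{1-k/h}(wx^h)^{k/h}$ and apply (8) on $J$. Adding the indices outside $J$ by the triangle inequality yields
$$[wx^k]_{t+k}\le(1+4\delta)\,L^{\frac kh\left(1-\frac{t+h}T\right)}.$$

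Note that $1+4\delta\le e^\mu$. If $h=T-t$, then (9) follows at once. Otherwise $\bar s=k/m$, and it suffices to show $1+Bk/h\le\rho$. In that case $h\ge Hk/m$, so
$$\frac{Bk}h\le\frac{\Lambda^3\nu}{\mu m},\qquad h\ge\frac{m^2}{\mu\Lambda^2}.$$
There are three cases.

- If $k\le b$, then $m\ge k/(2\Lambda^2)$. So $Bk/h\le\Lambda^3k/m^2\le4\Lambda^7/k\le4\Lambda^2$.
- If $k>b$ and $b<b^*$, then $m\ge b/(2\Lambda^2)$. So $Bk/h\le2\Lambda^5/(\mu b)$.
- If $k>b=b^*$, then $h\ge(b^*)^2/(4\mu\Lambda^6)\ge T$. This contradicts $h<T-t$, so the case does not occur.

In both possible cases $1+Bk/h\le\rho$, which completes the induction. ∎
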